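# The Price of Strong Precedence Constraints

Claude

*Autonomous unpublished manuscript*

### An Approximation Algorithm for Parallel Machines that Is Optimal under the Small Set Expansion Hypothesis

**Abstract.** We study nonpreemptive scheduling on identical parallel machines with arbitrary processing times, release dates, and precedence constraints, so as to minimize the average weighted completion time. The best published performance guarantee is about 3.39, and the best published hardness factor is 2.

The time-indexed LP relaxation describes fractional schedules that obey the precedence constraints only softly. Let $\rho$ be the worst-case factor by which its optimum grows if fractional schedules must obey them strongly. For every fixed $\varepsilon>0$ we give a randomized polynomial-time $(\rho+\varepsilon)$-approximation algorithm for any number of machines. Under the Small Set Expansion Hypothesis, it is NP-hard to achieve $\rho-\varepsilon$. We do not determine $\rho$ numerically, but we prove $2.05<\rho\le 3$.

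## 1 Introduction

This paper has two main results, and they match. The first is a randomized $(\rho+\varepsilon)$-approximation algorithm for $\mathrm P|r_j,prec|\sum w_jC_j$, where $\rho$ is a constant defined below (Theorem 12). The second says that, under the Small Set Expansion Hypothesis, achieving $\rho-\varepsilon$ is NP-hard, even without release dates (Theorem 14). We also show $2.05<\rho\le3$ (Theorem 2). The running time is polynomial for fixed $\varepsilon$, but far from practical.

We are given $m$ identical machines and a set $J$ of $n$ jobs with a partial order $\prec$. Job $j$ has an integral processing time $p_j\ge1$, an integral release date $r_j\ge0$, and a weight $w_j\ge0$. It runs without interruption and may start only when its predecessors are complete. We minimize $\sum_j w_jC_j$, where $C_j$ is the completion time of $j$, and write $w(J)=\sum_jw_j$. Rounding all starting times down to integers preserves feasibility.

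A *fractional schedule* gives each job a random integral starting time $S_j\ge r_j$ with finite support. Its *load* at time $t$ is $\sum_j\Pr[S_j\le t<S_j+p_j]$, and its *value* is $\sum_jw_j(E S_j+p_j)$. It is

- *soft* if $\Pr[S_k\le t]\le\Pr[S_j+p_j\le t]$ for all $j\prec k$ and all $t$;
- *strong* if $\max S_j+p_j\le\min S_k$ for all $j\prec k$.

Let $Z_{\rm soft}$ and $Z_{\rm strong}$ be the infimum values of such schedules with load at most $m$. Then $Z_{\rm soft}$ is the bound given by the time-indexed LP. We define
$$\rho=\sup\; Z_{\rm strong}/Z_{\rm soft}\,,$$
taken over all instances. Every feasible schedule is strong, so no guarantee proved against this LP is smaller than $\rho$.

Schulz and Skutella [SS97], building on [HSW96], introduced soft precedence constraints for preemptive schedules on one machine. By showing an LP solution in slow motion, they made the constraints strong at a price of 2, which is tight for their LP. They also obtained an $(e+\varepsilon)$-approximation for $1|r_j,prec|\sum w_jC_j$ and presented that problem as a building block for multiple machines. On one machine their price turned out to be the true threshold. Sitters and Yang [SY18] achieved $2+\varepsilon$, and Bansal and Khot [BK09] excluded $2-\varepsilon$ under a variant of the Unique Games Conjecture. We show that the price of strong constraints plays the same role on parallel machines, where it is larger.

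For parallel machines, a 4-approximation is given in [QS06]. Li [Li20] improved this to $2+2\ln2+\varepsilon$. Hardness of $2-\varepsilon$ holds already for the makespan [Sve11, JO27].

Rounding schemes that attain an unknown gap exist for constraint satisfaction problems [RS09, KMTV11]. They merge variables with similar fractional values and solve an instance of constant size. This fails for scheduling, because jobs with similar LP values can form long chains. We build instead a *model instance* that has almost the same LP value and only polynomially many antichains. The definition of $\rho$ shows that the model has a good schedule. Dynamic programming finds one, and the original jobs follow it.

Section 2 collects basic tools. Sections 3 and 4 treat many machines, and Sect. 5 reduces few machines to many. Section 6 removes the dependence on the time horizon. Section 7 proves hardness.

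## 2 Running Schedules Backwards

A *timetable* is a choice of integral starting times $S_j$ that obeys the release dates and precedence constraints. The number $N(t)$ of jobs in process during $[t,t+1)$ may exceed $m$. The following variant of list scheduling repairs this.

> **Algorithm BACKWARDS**
> Input: timetable with completion times $C_j$.
> Output: feasible schedule.
>
> Set a clock to $v=\max_j C_j$. Build the schedule from its end to its beginning, one time unit per step, until $v=0$:
>
> 1) Put waiting jobs with $C_j=v$ on free machines as long as possible.
> 2) Process one unit of every job that is on a machine. If no job with $C_j=v$ is still waiting, decrease $v$ by 1. Otherwise the step is a *pause*.

**Lemma 1.** *The output of* BACKWARDS *is feasible. For every real $m'\in[0,m)$, job $j$ completes by time*
$$C_j+\frac1{m-m'}\sum_{t<C_j}(N(t)-m')^+ .$$

*Proof.* Job $k$ has been fully processed when the clock reaches $S_k$, so the precedence constraints hold. The new completion time of $j$ is $C_j$ plus the number of pauses after $j$ is put on a machine. In particular, the release dates hold.

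Represent a running job with $x$ remaining units by the interval $[v-x,v)$, which lies in its interval in the timetable. Jobs not yet put on a machine keep their intervals. Let $N'(t)$ count the intervals containing $t$, and let $\Phi=\sum_{t<v}(N'(t)-m')^+$. This potential never increases.

In a pause, $m$ intervals ending at $v$ lose their first unit. Shorten them one by one, the shortest first. The $i$-th removed unit is then covered by at least $m-i+1$ intervals. By convexity, $\Phi$ drops by at least $m-m'$. □

**Theorem 2.** $2.05<\rho\le3$.

*Proof.* Take a soft schedule with rational probabilities and load at most $m$. Refine the time unit so that the means $ES_j$ are integral. They form a timetable. Suppose that it processes $x_j$ units of job $j$ before time $t$, and let $W=\sum_jx_j$.

In the soft schedule, the first $x_j$ units of $j$ are processed at an average time of at most $t$. On the other hand, $W$ units of work with load at most $m$ have average time at least $W/(2m)$. Hence $W\le2mt$. By Lemma 1 with $m'=0$, job $j$ completes by time $3(ES_j+p_j)$.

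For the lower bound, let $L$ be a multiple of 5 and take $m+1$ machines and unit jobs. A set of $2Lm$ jobs precedes a chain of $L-1$ jobs. The chain precedes a set of $8Lm$ jobs, which precedes a last job. Only the last job has weight, namely 1. Then $Z_{\rm strong}\ge 10Lm/(m+1)+L$.

Draw $\alpha$ uniformly from $(0,1)$. Let $x=2\alpha$ if $\alpha\le1/2$ and $x=10\alpha-0.8$ otherwise. Let $z=\max(1+8\alpha,\,10\alpha+0.2)\ge x+1$. Start the two sets at $\lfloor Lx\rfloor$ and $\lfloor Lz\rfloor$, and the other jobs as early as possible. This is a soft schedule.

The two sets have loads $m$ and $0$ before time $L$, loads $0$ and $m$ from $L$ to $4.2L$, and at most $0.2m$ and $0.8m$ afterwards. The other jobs add at most 1. The value is at most $L\,Ez+2=5.36L+2$. Letting $L,m\to\infty$ gives $\rho\ge11/5.36>2.05$. □

From here through Sect. 5, $1/\varepsilon$ is a sufficiently large power of two. The horizon $T$ is a power of two that is sufficiently large in terms of $\varepsilon$. A *constant* may depend on $\varepsilon$, whereas $O(\cdot)$ hides only absolute factors. We use the elementary bound
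$$E(Y-EY-a)^+\le \operatorname{Var}(Y)/(4a)\qquad(a>0).\tag{1}$$

**Lemma 3.** *Consider a strong schedule with load $m\Psi(t)$, possibly exceeding $m$. Let $V=\sum_jp_j/m$ and $X=\sum_t(\Psi(t)-1+2\varepsilon)^+$. Draw the starting times independently and apply* BACKWARDS. *The expected value exceeds that of the strong schedule by at most*
$$\big(X/\varepsilon+V/(4\varepsilon^2m)\big)\,w(J).$$

*Proof.* The sample is a timetable with $\operatorname{Var}N(t)\le m\Psi(t)$. By (1),
$$E(N(t)-(1-\varepsilon)m)^+\le m(\Psi(t)-1+2\varepsilon)^++\Psi(t)/(4\varepsilon).$$
Sum over $t$ and use Lemma 1 with $m'=(1-\varepsilon)m$. □

Let $q=\varepsilon^{-2}$. For $x\in\mathbb R^q$, we write $\|x\|$ for the maximum norm and $\min x$ for the smallest coordinate. Inequalities and roundings are coordinatewise, and $x+s$ adds the scalar $s$ to every coordinate.

Consider a soft schedule with load at most $m$ that ends by time $T$. Then $\sum_jp_j\le mT$. Its *$\alpha$-points* $y_{ji}=\min\{t:\Pr[S_j\le t]\ge i/q\}$, for $i=1,\dots,q$, form vectors $y_j\in\mathbb Z^q$ with
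$$y_j\ge r_j,\qquad y_k\ge y_j+p_j\quad\text{for } j\prec k.\tag{2}$$
For uniform $i$, the distribution functions of $y_{ji}$ and $S_j$ differ by at most $1/q$. So the two expectations of any function differ by at most $1/q$ times its total variation. Hence, for every interval $I$,
$$\frac1q\sum_iy_{ji}\le ES_j+\varepsilon^2T,\qquad \frac1{qm}\sum_{i,j}\big|I\cap[y_{ji},y_{ji}+p_j)\big|\le|I|+2\varepsilon^2T.\tag{3}$$
Conversely, coarse bounds of this kind suffice for a soft schedule.

**Lemma 4.** *Suppose that $q$ timetables of an instance end by time $5T$. Suppose that on average they process at most $(1+O(\varepsilon))M\varepsilon T$ units of work in every interval of length $\varepsilon T$. Then one can construct a soft schedule with load at most $(1-5\varepsilon)M$ that ends by time $16T$. Its mean starting times exceed the averages over the timetables by $O(\varepsilon T)$.*

*Proof.* Choose one of the timetables at random and delay it by a uniform element of $\{0,\dots,\varepsilon T-1\}$. The load is at most $(1+O(\varepsilon))M$. With a suitable probability $O(\varepsilon)$, delay it by a further $6T$. A random timetable is a soft schedule. □

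## 3 Slow Motion for Individual Jobs

In this section and the next, we are given a soft schedule of value $Z$ and load at most $m$ that ends by time $T$. We first slow down each job by its own factor, so that antichains become small. Windows of a similar kind are used in [JO27]. The following lemma is an algorithmic form of entropy splitting [CKL+90].

**Lemma 5.** *Let $P=\sum_jp_j$. In time polynomial in $n$ and $T$, one can find numbers $a_j>0$ with $\sum a_j\le1$ on every chain and $\sum p_j/a_j\le2P$ on every antichain.*

*Proof.* Start with $a_j=1/n$. A violated antichain can be found by a minimum cut computation. Add $1/(2P)$ to its entries and divide all entries by $1+1/(2P)$. This preserves the chain constraints and multiplies $\prod_ja_j^{p_j}$ by at least $2/\sqrt e$. The product stays between $n^{-P}$ and 1. □

Replace job $j$ by a chain of $\ell_j=\lceil\varepsilon^2Ta_j/p_j\rceil$ *pieces* $e=(j,l)$, $0\le l<\ell_j$. Pieces of different jobs inherit the order $\prec$. Each piece is a possible execution of the entire job. It has length $p_e=p_j$, *height* $\omega_e=1/(m\ell_j)$, and *volume* $\omega_ep_e$. The total volume is at most $T$.

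Let $\psi_j$ be the maximum of $\sum_k(\ell_k-1)p_k$ over chains of predecessors of $j$, and put $y_e=y_j+\psi_j+lp_j$. Then $y_j\le y_e\le y_j+\varepsilon^2T$, and
$$\lambda(e,f):=\min(y_f-y_e)\ge p_e\qquad\text{for } e\prec f .$$

By Lemma 5, every antichain of pieces has total height at most $\Lambda=2\varepsilon^{-2}$. The weighted form of Dilworth's theorem gives, by a minimum flow computation, chains $\Gamma$ of pieces with weights $\phi_\Gamma\ge0$ such that
$$\sum_\Gamma\phi_\Gamma\le\Lambda,\qquad\sum_{\Gamma\ni e}\phi_\Gamma=\omega_e .\tag{4}$$

Next we create room to move pieces. Let $\eta=\varepsilon^4/16$ and define the *position* of $e$ as
$$x_e=y_e+16\eta\,(\|y_e\|_1+p_e)+\varepsilon^2T .$$
Thus $y_e+\varepsilon^2T\le x_e\le y_e+4\varepsilon^2T\le 2T$. For $e\prec f$, the number $\|y_f\|_1+p_f-\|y_e\|_1-p_e$ is at least $\|y_f-y_e\|+p_e+p_f$. It is therefore also at least $\|x_f-x_e\|/2$. This gives
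$$\min(x_f-x_e)\ge\lambda(e,f)+4\eta\|x_f-x_e\|+8\eta(p_e+p_f).\tag{5}$$

Join the positions in a chain $\Gamma$ by line segments, and continue at both ends in direction $(1,\dots,1)$. Parametrize this curve $\gamma_\Gamma$ by its first coordinate. By (5), all its slopes lie in $[\eta,1/\eta]$.

The next algorithm finds a scale at which almost every region either meets few chains or lies close to one line. Let $\xi=\varepsilon^5\eta$ and $R_k=T(\eta\xi/2)^k$. The constant $K$ is fixed in Lemma 6.

> **Algorithm CLASSIFY**
> Input: positions and weighted chains.
> Output: long pieces, thin cells, thick cells, and discarded pieces.
>
> 1) Draw $k\in\{0,\dots,K-1\}$ and $\zeta\in[0,T)$ uniformly. Put $R=R_k$, $A=\varepsilon^4\eta R$, and $\sigma=\varepsilon A=\xi R$.
> 2) Call $e$ *long* if $p_e>R$ and *short* if $p_e\le\sigma$. Discard all other pieces.
> 3) Partition $\mathbb R^q$ into the cubes $\zeta+R(v+[0,1)^q)$, $v\in\mathbb Z^q$. Discard a short piece if some coordinate of its position lies in the last $\varepsilon^4$-fraction of its cube. The remaining short pieces in one cube form a *cell*.
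> 4) A cell is *thin* if the chains meeting it have total weight at most $\varepsilon^3$. Otherwise it is *thick*.
> 5) For each thick cell, choose a chain $\Gamma$ meeting it, with probability proportional to $\phi_\Gamma$. Let $c$ be the chord of $\gamma_\Gamma$ over the cube's range of first coordinates. Discard the pieces of the cell with $\|x_e-c(x_{e1})\|>2\sigma$.

Since $T$ is large, $\sigma$ is an integer. By (4), an antichain within a thin cell has total height at most $\varepsilon^3$.

**Lemma 6.** *For a suitable constant $K$, the expected discarded volume is at most $2\varepsilon^2T$.*

*Proof.* Step 3 discards expected volume at most $q\varepsilon^4T=\varepsilon^2T$. Now fix $\zeta$. We show that the expected volumes discarded in Steps 2 and 5, summed over all $k$, are at most $CT$ for a constant $C$ independent of $K$. Then $K=\lceil C/\varepsilon^2\rceil$ suffices.

The intervals $(\xi R_k,2R_k/\eta]$ are disjoint. Hence Step 2 contributes at most $T$.

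Call the range of first coordinates of a cube a *slab*. A chain is *bent* over a slab if its curve deviates from the chord by more than $\sigma$ there. In Step 5, a chain $\Gamma$ is chosen with probability at most $\phi_\Gamma/\varepsilon^3$. If it causes $e$ to be discarded, then either $\Gamma$ is bent over the slab of $e$, or
$$\xi R_k<\|x_e-\gamma_\Gamma(x_{e1})\|\le 2R_k/\eta .$$
The upper bound holds because $\Gamma$ meets the cell of $e$. For each pair $(e,\Gamma)$, the second alternative occurs for at most one $k$. It therefore contributes at most $\Lambda T/\varepsilon^3$.

By (4) and (5), the short pieces in a slab have volume at most $2\Lambda R_k$. Let $b_k$ be the number of slabs of scale $k$ over which a given chain $\Gamma$ is bent. It remains to bound $\sum_kb_kR_k$ by a constant times $T$.

Let $c_k$ be the function formed by the chords of scale $k$. Then $\|\gamma_\Gamma-c_{k+1}\|\le R_{k+1}/\eta=\xi R_k/2$ everywhere. In a bent slab, $c_{k+1}$ and $c_k$ thus differ somewhere by $\xi R_k/2$, although they agree at its left end. By the Cauchy–Schwarz inequality, the integral of $\|c'_{k+1}-c'_k\|_2^2$ over this slab is at least $\xi^2R_k/4$.

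The derivative $c'_k$ is the average of $\gamma'_\Gamma$ over each slab, and the slabs are nested. So the functions $c'_{k+1}-c'_k$ are orthogonal. Three slabs of scale 0 contain all positions. Hence $\sum_kb_k\xi^2R_k/4\le3Tq/\eta^2$. □

For a piece $e$, let $u_e$ be the largest power of two not exceeding $\max(1,\eta p_e)$. Let $\bar p_e$ be $p_e$ rounded up to a multiple of $u_e$. The pair $(\bar p,u)$ is the *class* of the piece, and we always count $(1,1)$ among the classes. Since $\bar p/u\le2/\eta$, there are $O(\eta^{-1}\log T)$ classes. For each class put
$$g=\bar p+u-1,\qquad d=g+u-1 .$$
Then $d_e-p_e\le3(u_e-1)\le3\eta p_e$.

Let $\mathcal L=\{\sigma v+s:v\in\mathbb Z^q,\ s\in\mathbb Z\}$. This lattice lies on diagonal lines, which we call *tracks*. Every kept piece receives a new position $x'_e$ as follows.

- For each thin cell, draw $U$ uniformly from $[0,A]$, independently of the other cells. Put $x'_e=x_e+U$ for its pieces.
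- For a long piece, start from the point $\sigma\lfloor x_e/\sigma\rfloor$.
- In a thick cell, let $i$ be the coordinate in which the chord $c$ has the least slope. Then $v(t)=c(t)-c_i(t)$ is nondecreasing in every coordinate. Start from the point $\sigma\lfloor v(x_{e1})/\sigma\rfloor+\lfloor x_{ei}\rfloor$.

In the last two cases, add an integer from $[0,u_e-1]$ to make the first coordinate divisible by $u_e$. The result is $x'_e\in\mathcal L$, and we call $e$ a *lattice piece*.

**Lemma 7.** *Every kept piece satisfies $x'_e\ge y_e$ and $x'_e+d_e\le y_e+p_e+5\varepsilon^2T$. For kept pieces $e\prec f$,*
$$\min(x'_f-x'_e)\ge\lambda(e,f)+d_e-p_e .$$

*Proof.* A long piece moves by at most $\eta p_e$. A piece in a thick cell moves by at most $6\sigma$, so every short piece moves by at most $A\le\eta R$. This gives the first assertion.

For the second, we use (5). If $e$ or $f$ is long, both move by at most $\eta\max(p_e,p_f)$, and the last term of (5) suffices. If they lie in different cells, then $4\eta\|x_f-x_e\|\ge4A$ by Step 3. If they lie in the same thin cell, they move equally. If they lie in the same thick cell, then $v(x_{f1})\ge v(x_{e1})$ and $\lfloor x_{fi}\rfloor-\lfloor x_{ei}\rfloor\ge\lambda(e,f)+8(u_e-1)$. □

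## 4 Following a Model Schedule

The model instance $H$ has a *bundle* of jobs for every point $z\in\mathcal L\cap[0,3T]^q$ and every class $(\bar p,u)$ with $u\mid z_1$. Its jobs have length $\bar p$. They precede the jobs of all bundles at points $z'\ge z+g$. Only a constant number of tracks meet $[0,3T]^q$.

Each bundle $b$ has a *demand* $D_b$, the sum of the following contributions. We write $x^\alpha=\sigma\lfloor x/\sigma+\alpha\rfloor$.

- A lattice piece $e$ contributes $\omega_e$ to the bundle of its class at $x'_e$.
- A piece $e$ of a thin cell contributes $\omega_eu_e/A$ to each bundle of its class at a point $x_e^\alpha+s$ with $-3\sigma\le s\le A+3\sigma$. This contribution is averaged over $\alpha\in[0,1)$.

Every piece contributes at most $(1+7\varepsilon)\omega_e$ in total. The demands do not depend on the shifts $U$.

Let $N_0$ be $2/\eta+1$ times the number of classes times the number of tracks meeting $[0,3T]^q$. Let $M=N_0/\varepsilon^3$, which is at most a constant times $\log T$. Bundle $b$ contains $\lfloor MD_b\rfloor+1$ jobs. Finally, for each $j\in J$, add weight $w_j$ to a job of class $(1,1)$ at the point
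$$z_j=\sigma\lceil(y_j+p_j+6\varepsilon^2T)/\sigma\rceil .$$

**Lemma 8.** *In time polynomial in $n$ and $T$, one can schedule $H$ on $(1-3\varepsilon)M$ machines with value at most $\rho Z+O(\varepsilon)Tw(J)$.*

*Proof.* Let $H^+$ arise from $H$ by raising each length $\bar p$ to $g$. For $i=1,\dots,q$, starting every bundle at the $i$-th coordinate of its point gives a timetable of $H^+$.

We check the hypothesis of Lemma 4. The additional job in each bundle causes load at most $N_0\le\varepsilon M$ in total. Job $j$ contributes demand at most $(1+7\varepsilon)/m$. It does so only to bundles within distance $O(\varepsilon^2T)$ of $y_j$ and with $g\le(1+2\eta)p_j$. So the hypothesis follows from (3), applied to an interval enlarged by $O(\varepsilon^2T)$.

Thus $H^+$ has a soft schedule of value $Z+O(\varepsilon)Tw(J)$ on $(1-5\varepsilon)M$ machines. By the definition of $\rho$, it has a strong one of value $\rho Z+O(\varepsilon)Tw(J)$. Lemma 3, with $X=0$ and $V=O(T)$, gives a feasible schedule of such value on $(1-3\varepsilon)M$ machines.

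Within its interval in this schedule, each job of $H$ can start at a multiple of its $u$. It suffices to compute a best schedule of $H$ with this property. Completely idle stretches of length $T$ can be removed, so the horizon is polynomial.

Say that a job at $z$ *covers* the points $z,z+1,\dots,z+g-1$. Consider the bundles covering a given point. The lattice pieces contributing to them form an antichain by Lemma 7, so they contribute at most $\Lambda$. A piece $e$ of a thin cell contributes at most $\omega_e(\bar p_e+u_e)/A\le3\omega_ep_e/A$. Hence at most $N_0+M(\Lambda+3T/A)$ jobs cover the point, which is at most a constant times $\log T$.

Pairwise incomparable jobs on one track cover a common point. As the number of tracks is constant, $H$ has only polynomially many antichains, and they can be enumerated.

Now use dynamic programming. A state consists of the time, the set of started jobs, the set of running jobs, and the starting times of the latter. Both sets are determined by antichains. Each of the at most $M$ running jobs has at most $2/\eta$ possible starting times. So the number of states is polynomial. □

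Fix this schedule, and let $T'$ be its makespan. To avoid boundary effects, add fictitious bundles at the points $z\in\mathcal L$ outside $[0,3T]^q$. Each has one job and needs no machine. It starts at time $\min z$ if $\min z<0$, and at $T'+\min z$ otherwise. A real job at $z$ starts no earlier than $\min z$, because of the unit jobs below it. Hence all precedence constraints still hold.

For $z\in\mathcal L$, let $\tau(z)$ be the time at which all predecessors of the bundles at $z$ are complete. Then
$$\tau\text{ is monotone},\qquad\tau(z+1)\ge\tau(z)+1,\qquad\tau(z)\ge\min z.\tag{6}$$
The progress on the track of $z$ at integral time $t$ is $h_t(z)=\max\{s\in\mathbb Z:\tau(z+s)\le t\}$. It satisfies $h_t(z+1)=h_t(z)-1$.

Any function $h$ on $\mathcal L$ with this last property extends to $\mathbb R^q$ in the manner of Lovász [Lov83], by $h(x)=\int_0^1h(x^\alpha)\,d\alpha$. The function $\alpha\mapsto h(x^\alpha)+\sigma\alpha$ has period 1. So $h(x+s)=h(x)-s$ for all real $s$, and the extension agrees with $h$ on $\mathcal L$.

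The extension of $h_t$ is nonincreasing in $x$. It satisfies $h_t\le h_{t+1}\le h_t+1$ and $h_t(x)\le t-\min x$. Consequently $\tau(x)=\min\{t:h_t(x)\ge0\}$ extends $\tau$, and (6) holds on all of $\mathbb R^q$.

We also need the progress of a single class. Associate its bundle at $z$ with the segment $\{z-s:0\le s<u\}$, divided equally among the jobs of the bundle. These segments partition the track. Let $\Sigma_t$ be the part belonging to jobs started by time $t$, and put
$$\tilde h_t(z)=\big|\{s>0:z+s\in\Sigma_t\}\big|-\big|\{s\le0:z+s\notin\Sigma_t\}\big| .$$
A job at $z$ that starts at time $t$ satisfies $\tau(z)\le t$ and $\tau(z+g)\ge t+\bar p$. Consecutive bundles of the class are $u$ apart. Therefore
$$h_{t+\bar p}-d\le\tilde h_t\le h_t .\tag{7}$$
We extend $\tilde h_t$ to $\mathbb R^q$ as above, which preserves (7).

> **Algorithm FOLLOW**
> Input: the schedule of $H$ and the positions $x'_e$.
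> Output: fractional schedule for $J$.
>
> 1) A lattice piece starts together with a uniformly random job of its bundle.
> 2) A piece $e$ of a thin cell starts at the first time $t$ with $\tilde h_t(x'_e)\ge0$, where $\tilde h$ refers to its class.
> 3) Let $\bar s_e$ be the last possible starting time of a kept piece $e$. A discarded piece $f$ starts at the maximum of $\min y_f$ and the numbers $\bar s_e+\lambda(e,f)$ for kept $e\prec f$.
> 4) Each job starts together with a uniformly random one of its pieces.

The shifts $U$ are drawn before FOLLOW runs. Only the choices in Steps 1 and 4 belong to the fractional schedule.

**Lemma 9.** *The output of* FOLLOW *is a strong schedule in which job $j$ completes by time $\tau(z_j)$.*

*Proof.* Every possible starting time $s_e$ of a kept piece satisfies
$$\tau(x'_e)\le s_e\le\tau(x'_e+d_e)-\bar p_e .\tag{8}$$
For lattice pieces this was noted above. In Step 2, (7) gives $h_{s_e}(x'_e)\ge0$ and $h_{s_e-1+\bar p_e}(x'_e)<d_e$, which is (8).

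By (6), (8), and Lemma 7, we have $s_e\ge\min y_e$, and $s_f\ge s_e+\lambda(e,f)$ for kept pieces $e\prec f$. Step 3 extends both inequalities to all pieces, because $\lambda(e,f')\ge\lambda(e,f)+\lambda(f,f')$ and $\min y_f\ge\min y_e+\lambda(e,f)$. So the schedule is strong and obeys the release dates.

By (8) and Lemma 7, a kept piece $e$ completes by time $\tau(y_e+p_e+5\varepsilon^2T)$. By (6) and $y_f\ge y_e+\lambda(e,f)$, the same bound holds for discarded pieces. It is at most $\tau(z_j)$ for pieces of $j$. □

**Theorem 10.** *Let $m\ge\varepsilon^{-3}$. Suppose that a soft schedule of value $Z$ and load at most $m$ is given that ends by time $T$. In time polynomial in $n$ and $T$, one can compute a feasible schedule of expected value at most $\rho Z+O(\varepsilon)Tw(J)$.*

*Proof.* By Lemmas 8 and 9, the output of FOLLOW has value at most $\rho Z+O(\varepsilon)Tw(J)$. By Lemma 3, it suffices to show $EX=O(\varepsilon^2T)$.

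Fix the outcome of CLASSIFY. Let $f_b(t)$ be the fraction of bundle $b$ that starts at time $t$. Consider a piece $e$ of a thin cell. Over the choice of $U$,
$$\Pr[s_e=t]\le\frac{\tilde h_t(x_e)-\tilde h_{t-1}(x_e)}A=\int_0^1\sum_b\frac{u_e}A\,f_b(t)\,d\alpha,\tag{9}$$
where $b$ ranges over the bundles of its class on the track of $x_e^\alpha$.

Suppose that $s_e=t$ for some $U$, and that $f_b(t)>0$ for the bundle at $z=x_e^\alpha+s$. Then $\tau(z)\le t<\tau(x'_e+d_e)$ and $\tau(x'_e)\le t<\tau(z+d_e)$. Since $d_e\le2\sigma$ and $\|x_e^\alpha-x_e\|\le\sigma$, monotonicity gives $-3\sigma\le s\le A+3\sigma$. Thus only bundles to which $e$ contributes matter in (9).

It follows that the expected total height of the kept pieces of one class starting at $t$ is at most $\sum_bD_bf_b(t)$, summed over that class. This is at most $1/M$ times the number of its jobs starting at $t$ in $H$. Let $m\Psi_0(t)$ be the load caused by kept pieces. Since $p_e\le\bar p_e$, we obtain $E\Psi_0(t)\le1-3\varepsilon$.

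The contribution of the lattice pieces to $\Psi_0(t)$ does not depend on the shifts. The thin cells contribute independently. Each contributes at most $\varepsilon^3$, since its running pieces form an antichain. Hence $\operatorname{Var}\Psi_0(t)\le\varepsilon^3E\Psi_0(t)$, and (1) gives
$$E\sum_t(\Psi_0(t)-1+2\varepsilon)^+\le\varepsilon^2T/4 .$$
The discarded pieces add at most their volume to $X$. Lemma 6 completes the proof. □

## 5 From Few Machines to Many

On few machines, independent sampling does not give concentration. We construct instead an instance on many machines that has almost the same LP value and whose schedules we can imitate.

**Theorem 11.** *Let $m$ be arbitrary, and suppose that some feasible schedule $S^*$ of value $Z^*$ ends by time $T$. Without knowing $S^*$, one can compute a feasible schedule of expected value at most $\rho Z^*+O(\varepsilon)Tw(J)$ in time polynomial in $n$ and $T$.*

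*Proof.* For $m\ge\varepsilon^{-3}$, solve the time-indexed LP with horizon $T$ and apply Theorem 10. Let $m<\varepsilon^{-3}$. We try a constant number of guesses about $S^*$ and return the best feasible result. We analyze the correct guesses.

*Periods.* Among $\Delta=\varepsilon^{5k}T$, $1\le k\le\varepsilon^{-4}$, choose one for which the jobs with $\varepsilon\Delta<p_j\le\varepsilon^{-4}\Delta$ have total length at most $\varepsilon T$. Shorten these jobs to length 1. Divide $[0,T)$ into $\Pi=T/\Delta$ *periods*, numbered from 0.

At most $\varepsilon\Pi$ jobs are longer than $\varepsilon^{-4}\Delta$. Call them *large* and all other jobs *small*. For each large job, guess the periods that it fully occupies in $S^*$ and shorten it to these. Restoring all lengths at the end delays each job by at most $3\varepsilon T$.

*Breaking chains.* This step follows Levey and Rothvoss [LR16]. For every small job we maintain a range $[a_j,b_j]$ of periods that contains its starting period in $S^*$. Ranges respect the release dates and the precedence constraints involving large jobs. We keep $a_j\le a_k$ and $b_j\le b_k$ for $j\prec k$ by propagation. A small job is *fixed* if $a_j=b_j$, and *free* otherwise.

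Put $\Theta=\Pi^{q+2}$ and $\delta=\varepsilon/(\Pi\Theta)$. Suppose that some chain of free jobs has total length above $\delta T$. It has a subchain of length at least $\delta T/\Pi^2$ whose jobs have equal ranges. Guess the period of its median job with respect to length, and propagate. The ranges shrink on one half of the subchain, so $\sum_jp_j(b_j-a_j)\le mT\Pi$ drops by at least $\delta T/(2\Pi^2)$. After a constant number of guesses, all chains of free jobs have length at most $\delta T$.

Solve the LP subject to all guesses, and take the $\alpha$-points of the solution. Its value is at most $Z^*$. The *type* of a free job is the vector $(a_j,b_j,\pi_1,\dots,\pi_q)$ with $\pi_l=\min(\lfloor y_{jl}/\Delta\rfloor+1,\,b_j)$. There are at most $\Theta$ types. If $j\prec k$, the type of $j$ is coordinatewise at most that of $k$.

Let $m\kappa_i$ be the number of large jobs in period $i$. Define $\beta_i$ so that the fixed jobs of period $i$ have total length $m(\beta_i-\kappa_i)\Delta$. This total is at most $2m\Delta$, and every chain of these jobs has length at most $(1+\varepsilon)\Delta$.

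*The auxiliary instance.* It has $M=\varepsilon^{-3}$ machines. Let $\ell_0=2\varepsilon^{-2}$ and $\ell_1=2\varepsilon^{-4}$.

- The *spine* has $\Delta/\ell_0$ *cycles* for each period $i$. A cycle consists of $\lfloor M\beta_i\ell_0\rfloor+1$ unit jobs followed by one job of length $\ell_0$. All cycles are in series. The last job of period $i$ carries the weight of its fixed jobs and of the large jobs that end there.
- A type whose jobs have total length $mv$ becomes $\lceil Mv/\ell_1\rceil$ *type jobs* of length $\ell_1$. They follow the spine of period $a$ and the jobs of all smaller types. They precede the spine of period $b$, and also a separate unit job that carries the weight of the type.

For $l=1,\dots,q$, define a timetable that gives each period $(1+\varepsilon^2)\Delta$ time units. The period begins with one slot of length $\ell_1$ per type, in an order extending the order of types. Its spine follows. This fits because $T$ is large. Each type uses its slot in period $\pi_l$.

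All work is within $O(\varepsilon^2T)$ of its place in (3), and rounding adds at most $3T$ units. Lemma 4 gives a soft schedule of value $Z^*+O(\varepsilon)Tw(J)$. Theorem 10 then gives a feasible schedule $S'$ of expected value $\rho Z^*+O(\varepsilon)Tw(J)$.

*Reading the auxiliary schedule.* Divide $S'$ into *phases*. There is one for each period, from the first start to the last completion of its spine jobs, and one for each gap between periods. For a phase, let $L$ be its length and $Mv$ the work done on type jobs in it. For a gap we only use $v\le L$.

Consider the phase of a period, and omit the index $i$. The spine forces $L\ge(1+\beta)\Delta$. Cut the phase at the ends of its cycles, and define $L_c$ and $v_c$ accordingly for each cycle $c$. Let $o(t)$ be the fraction of machines used by type jobs at time $t$. Put $L'_c=(1+\varepsilon)L_c$. Put $v'_c=v_c$ if $L_c\ge\ell_0/\varepsilon$, and $v'_c=L_c\min_{t\in c}o(t)$ otherwise. Then
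$$\frac{v'_c}{L'_c}+\frac{\beta\ell_0}{L'_c-\ell_0}\le1 .$$
In the first case this follows from $L'_c-\ell_0\ge L_c\ge v_c+\beta\ell_0$. In the second it follows from $\beta\ell_0\le(1-\min o)(L_c-\ell_0)$.

The total variation of $o$ is at most $4T/\ell_1$. So the differences $v_c-v'_c$, summed over the whole schedule, are at most $(\ell_0/\varepsilon)\cdot4T/\ell_1=4\varepsilon T$.

Let $L'$ and $v'$ be the sums of $L'_c$ and $v'_c$ over the phase, and let $s=1-v'/L'\in(0,1]$. Jensen's inequality for $x\mapsto x/(1-x)$, with weights $L'_c$, gives $\beta\Delta/(L'-\Delta)\le s$. That is,
$$\beta\Delta+s\Delta\le sL'.\tag{10}$$

Sort the free jobs of each type topologically and distribute them, in this order, over the phases in which the type is processed. A phase with work $M\tilde v$ on the type receives jobs of total length at most $m\tilde v+\delta T$.

*Imitating it.* We build the schedule on $m$ machines backwards, one phase at a time, with the precedence constraints reversed. At the beginning of the phase of a period, start the large jobs that end in this period. Let $m'$ be the current number of machines not held by large jobs. During a phase, $m'$ can only grow.

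A team of $\lceil sm'\rceil$ machines processes the fixed jobs by greedy list scheduling. The other machines process the free jobs greedily, one type after the other, in reverse order of the completion of the types in $S'$. A team that finishes joins the other. If necessary, we wait until the phase has lasted $\Delta$ time units. In a gap, all $m'$ machines process free jobs and there is no waiting.

Each period lasts at least $\Delta$, so large jobs finish within their periods and always find a machine. The precedence constraints hold by the choice of ranges and types. The release dates hold after a final delay by $\Delta$.

As in Graham's analysis [Gra66], a team has an idle machine only while its longest remaining chain shrinks. For the free jobs, idle time and excess work thus amount to at most $2m\Theta\delta T$ per phase. This is $O(m\varepsilon T)$ in total, and we ignore it below.

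We claim that the phase of a period uses machine time
$$\int m'\,dt\le m\big(L'-\kappa\Delta+(v-v')+\varepsilon\Delta\big).\tag{11}$$
There are three cases.

- The phase ends by waiting. Then it uses at most $m\Delta\le m(L-\beta\Delta)$, and $\beta\ge\kappa$.
- The fixed jobs finish last. At every moment, either $sm'$ machines work on them or their longest chain shrinks. So the integral is at most $m(\beta-\kappa)\Delta/s+m(1+\varepsilon)\Delta$, and (10) applies.
- The free jobs finish last. Then the first team never has more than $\lceil sm'\rceil-1\le sm$ idle machines. So the integral is at most $m(\beta-\kappa)\Delta+sm(1+\varepsilon)\Delta+mv$, and (10) applies again.

For a gap, the integral is at most $mL$.

Return to forward time. By the end of a phase, the work done on large jobs is at most $\sum m\kappa_i\Delta$, summed over the periods so far. Indeed, each large job ends with its last period, and every period lasts at least $\Delta$. Adding this to (11), a phase that ends at time $t$ in $S'$ now ends by time $(1+\varepsilon)t+O(\varepsilon T)$. This bounds the completion times of fixed and large jobs.

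Consider a free job whose weight is carried by a job completing at time $t$ in $S'$. Let its phase begin at $t_0\le t$ in $S'$. Within this phase, the work on free jobs before it completes is at most $m(t-t_0)$. Fixed jobs, idle time, and the term $m\kappa\Delta$ of this phase add $O(m\Delta)$. So this job also completes by time $(1+\varepsilon)t+O(\varepsilon T)$. Since $Z^*\le Tw(J)$, the theorem follows. □

## 6 A $(\rho+\varepsilon)$-Approximation Algorithm for the General Problem

We remove the horizon by the decomposition method of Sitters and Yang [SY18].

**Theorem 12.** *For every fixed $\varepsilon_0>0$, there is a randomized polynomial-time algorithm for $\mathrm P|r_j,prec|\sum w_jC_j$ with expected performance guarantee $\rho+\varepsilon_0$.*

*Proof.* Let OPT be the optimum value. Compute a schedule of value at most $4\,\mathrm{OPT}$ by [QS06], with completion times $C^0_j$. Let $L$ be a large integer. Draw $s$ uniformly from $\{0,\dots,L^2-1\}$, and put $t_g=2^{gL^2+s}$ and $J_g=\{j:t_{g-1}<C^0_j\le t_g\}$ for $g\in\mathbb Z$.

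Any schedule of $J_g$ can be *truncated*: keep the jobs that complete by time $Lt_g$, and let every other job complete at $Lt_g+C^0_j$. The result is feasible and ends by time $(L+1)t_g$. Completion times grow by a factor of at most $1+1/L$.

Let $T\ge(n+1)/\varepsilon$ be the least power of two that is large enough for Theorem 11. For each nonempty $J_g$, take $2(L+1)t_g/T$ as the time unit, and round processing times and release dates up. In a truncated optimum schedule of $J_g$, this delays each job by at most $n+1\le\varepsilon T$ units. Apply Theorem 11, return to the original data, and truncate. The additive error is $O(\varepsilon L)t_gw(J_g)$, and $t_g\le2^{L^2}C^0_j$ for $j\in J_g$.

Concatenate these schedules in order of increasing $g$. This is feasible and delays each $j\in J_g$ by at most $2(L+1)t_{g-1}$. For fixed $j$, the expectation of $t_{g-1}$ is at most $2C^0_j/L^2$. The expected value is therefore at most
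$$\big((1+1/L)^2\rho+O(1/L)+O(\varepsilon L2^{L^2})\big)\,\mathrm{OPT}.$$
Choose first $L$ and then $\varepsilon$. □

## 7 Turning LP Gaps into Hard Instances

The notation of this section is independent of Sects. 3–6. The *Small Set Expansion Hypothesis* (SSEH) [RS10] concerns regular graphs $G$ with vertex set $V$. The *expansion* of a set is the probability that a random edge at a random one of its vertices leaves it. SSEH asserts that for every $\eta>0$ there is a $\delta_0>0$ for which it is NP-hard to distinguish the following cases.

- YES: some set of size $\delta_0|V|$ has expansion at most $\eta$.
- NO: every set of this size has expansion at least $1-\eta$.

We first derive a layered structure of the kind proposed by Bazzi and Norouzi-Fard [BN15]. The proof iterates the reduction of Raghavendra, Steurer, and Tulsiani [RST12], which Manurangsi [Man17] adapted to two layers.

We use the Majority Is Stablest theorem [MOO10, Theorem 4.4]. Let $\Omega$ be a finite probability space, $0<\gamma<1$, and $\varepsilon'>0$. Let $c\in\Omega^R$ be random, and obtain $c'$ by resampling each coordinate with probability $\gamma$. Then there are $d$ and $\theta>0$, independent of $R$, such that every $g:\Omega^R\to[0,1]$ whose degree-$d$ influences are all at most $\theta$ satisfies
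$$E[g(c)g(c')]\le\Pr[Y\le t,\,Y'\le t]+\varepsilon'.$$
Here $Y,Y'$ are standard Gaussians with correlation $1-\gamma$, and $\Pr[Y\le t]=Eg$. Degree-$d$ influences are convex in $g$ and sum to at most $d$.

If $Y\in[t-\sqrt\gamma,t]$ and the standardized part of $Y'$ independent of $Y$ exceeds $|t|+2$, then $Y'>t$. Hence, for each $\delta>0$, there is a $c_0>0$ independent of $\gamma$ and $\Omega$ with the following property. For suitable $d$ and $\theta$, every such $g$ with $Eg\in[\delta/2,1-\delta/2]$ satisfies
$$Eg-E[g(c)g(c')]\ge c_0\sqrt\gamma .\tag{12}$$

**Lemma 13.** *Assume SSEH, and fix $n$, $q$, and $\delta>0$. Given a partial order on disjoint layers $X_1,\dots,X_n$ of equal size $N$, it is NP-hard to distinguish the following cases.*

*a) There are $q$ disjoint sets, closed under predecessors, each containing at most $N/q$ elements of every layer. Together they contain at least $(1-\delta)N$ elements of every layer.*

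*b) For $j<k$, any subsets of $X_j$ and $X_k$ of size at least $\delta N$ contain elements $x$ and $x'$, respectively, with $x<x'$.*

*Proof.* We choose rational parameters in the following order.

- Let $\beta=\delta^2/32$ and $C=\lceil\beta^{-1}\ln(3/\delta)\rceil$.
- Choose $\gamma$ so small that $D=\lceil2/(c_0\sqrt\gamma)\rceil$ satisfies $nD\gamma\le\min(\beta,\,\delta/(3C+3))$.
- Choose $d$ and $\theta$ so that (12) holds for the spaces of color strings of levels up to $nD$, defined below.
- Let $\xi=\delta\,2^{-nD-3}/(3C+3)$ and $B=\lceil2d/(\theta\xi)\rceil$.
- Let $\eta=\min(\xi,\,\theta^2/(256(C+1)B^2))$. Take $\delta_0$ from SSEH and put $R=\lceil C/\delta_0\rceil$.

*Construction.* A *step* from a vertex moves to a random neighbor and then, with probability $\xi$, resamples the vertex uniformly. The *vertex string* of level 0 with root $v$ is $v$ itself. For level $k+1$, take two independent steps from $v$ and concatenate independent strings of level $k$ rooted at their ends.

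A *color string* of level 0 is blank with probability $1-\beta$, and otherwise uniform in $\mathbb Z_q$. For level $k+1$, concatenate a string of level $k$ with a copy of it that is resampled as a whole with probability $\gamma$. A color string of level $k$ is nonconstant with probability at most $k\gamma$.

A *token* pairs, entry by entry, a vertex string with uniform root and an independent color string, and erases the vertices at blank entries. An *element* of level $k$ is a multiset of $R$ independent tokens of level $k$. For $k\ge1$, its two immediate predecessors are the multiset of left halves and the multiset of right halves. Each is distributed as an element of level $k-1$.

Layer $X_j$ consists of the elements of level $jD$, copied in proportion to their probabilities. A common size $N$ polynomial in the size of $G$ suffices.

*The YES case.* Let $S$ be the set of small expansion. If an element of level 0 has nonblank tokens with vertex in $S$, label it by the sum of their colors. Give an element of a higher level the label $i$ if all its ancestors of level 0 have label $i$. The label classes are closed under predecessors and have probability at most $1/q$ on each level.

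An element of level $k\le nD$ is labeled unless one of three events occurs.

- Its leftmost ancestor is unlabeled. This has probability at most $e^{-\beta C}$.
- Some step enters or leaves $S$. This has probability at most $R\,2^{k+1}\cdot2\delta_0(\eta+\xi)$.
- Some token with root in $S$ has a nonconstant color string. This has probability at most $R\delta_0k\gamma$.

Each bound is at most $\delta/3$, so a) holds.

*The NO case.* Consider a set of elements of level $k$ with indicator $f$ and probability $\mu$. Its immediate successors have probability at least $\mu$. We show that for $\mu\in[\delta,1-\delta]$ they have probability at least $\mu+c_0\sqrt\gamma/2$. After $D$ levels the probability then exceeds $1-\delta$, which gives b).

For $A\in V^R$, let $f_A(c)$ be the expectation of $f$ given the roots $A$ and the color strings $c$. Let $g_A=E f_{A'}$, where $A'$ arises from $A$ by a step in each coordinate. By inclusion–exclusion, the successors have probability
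$$\mu+E_A\big[Eg_A-E[g_A(c)g_A(c')]\big].$$
The term in brackets is nonnegative. So it suffices to show that (12) applies to $g_A$ with probability at least $1/2$.

First we bound the mean. With probability at least $1-2\beta$, a token is entirely blank, regardless of its root. So conditioning a function of one token on $A_i$ multiplies its variance by at most $2\beta$. The tensor power of this operator obeys the same bound. Hence $Eg_A$ has variance at most $2\beta$. By Chebyshev's inequality, it leaves $[\delta/2,1-\delta/2]$ with probability at most $1/4$.

Next we bound the influences. Let $I(A')$ be the set of coordinates whose influence on $f_{A'}$ is at least $\theta/2$. It has size at most $2d/\theta$, and permuting $A'$ permutes it accordingly. If coordinate $i$ has influence above $\theta$ on $g_A$, convexity gives $\Pr[i\in I(A')\mid A]\ge\theta/2$. So such a coordinate exists with probability at most
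$$4\theta^{-2}R\;E_A\big[\Pr[1\in I(A')\mid A]^2\big].\tag{13}$$

Fix $A_2,\dots,A_R$. Let $F(u)$ be the probability that $1\in I(A')$, given that the step in coordinate 1 first moves to $u$. For uniform $u$, coordinate 1 is exchangeable with all resampled coordinates. Therefore $EF\le(2d/\theta)/(\xi R)\le B\delta_0$.

Let $F'(v)$ be the average of $F$ over the neighbors of $v$. The expectation in (13), taken over $A_1$, equals $E[F'(v)F(u)]$ for a random edge $(v,u)$. Both $F/(4B)$ and $F'/(4B)$ take values in $[0,1]$ and have mean at most $\delta_0/4$. By bilinearity, we may bound the expectation by replacing them with indicators of sets of size $\lceil\delta_0|V|/4\rceil$. Two such sets lie in one set of size $\delta_0|V|$. So $E[F'(v)F(u)]\le16B^2\eta\delta_0$, and (13) is at most $1/4$. □

**Theorem 14.** *Assume SSEH. For every $\varepsilon_0>0$, it is NP-hard to approximate $\mathrm P|prec|\sum w_jC_j$ within $\rho-\varepsilon_0$.*

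*Proof.* Fix an instance and a soft schedule with rational probabilities, load at most $m$, horizon $T$, and value $Z$, such that $Z_{\rm strong}>(\rho-\varepsilon_0)Z$. Number the jobs $1,\dots,n$ consistently with $\prec$.

Let $\delta$ be a small rational, and delay the soft schedule by $T$ with probability $3\delta$. Its load is now at most $(1-3\delta)m$. Its value is $Z+O(\delta)$, where the hidden factor depends on the fixed instance and on $T$. Let $q$ be a common denominator of its probabilities. The schedule is then exactly the average of the $q$ timetables $(y_{ji})_{j\in J}$ given by its $\alpha$-points.

Take a partial order from Lemma 13, with $\delta N$ integral. Each $x\in X_j$ becomes a job of length $p_j$ and weight $w_j$. It precedes $x'\in X_k$ if $j\prec k$ and $x<x'$. Add a chain of $\max_jr_j$ unit jobs of weight 0, whose $r_j$-th job precedes $X_j$ whenever $r_j>0$. There are $(1-2\delta)mN$ machines.

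In case a), run the chain from time 0 and start the jobs of $X_j$ in the $i$-th set at time $y_{ji}$. This needs at most $(1-3\delta)mN+1$ machines. Process the remaining jobs layer by layer after time $2T$. The value is at most $N(Z+O(\delta))$.

In case b), take any feasible schedule. Remove the $\delta N$ earliest and the $\delta N$ latest jobs of each layer. For $j\prec k$, one of the latest jobs of $X_j$ precedes one of the earliest jobs of $X_k$. So all remaining jobs of $X_j$ complete before any remaining job of $X_k$ starts.

Let $S_j$ be the starting time of a random remaining job of $X_j$. This is a strong schedule of the fixed instance with load at most $m$. The given schedule therefore has value at least $(1-2\delta)NZ_{\rm strong}$.

For small $\delta$, the ratio between the two cases exceeds $\rho-\varepsilon_0$. □

Thus, if SSEH holds and NP is not contained in BPP, the constant $\rho$ in Theorem 12 cannot be improved.
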